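# Minimax Regret under Exact Truthfulness when Non-Myopic Experts Have Stakes in One Another

Claude

*Autonomous unpublished manuscript*

## Abstract

In online forecasting with strategic experts, a mechanism follows one of $N$ experts in each of $T$ rounds, and the experts choose their reports to influence later selections. Existing guarantees assume that an expert cares only about being selected itself. We allow it also to care which other expert is selected, as it does when it has teammates, shares prizes, or owns a second account. We call a mechanism *stake-proof* if honest reporting remains optimal, and we determine the minimax regret of such mechanisms up to logarithmic factors in both feedback models.

With full information, the rate is $\tilde\Theta(N^{1/4}\sqrt T)$. The upper bound comes from Follow the Perturbed Leader with complex-valued perturbations and a Chebyshev approximation of the maximum. It disproves the $\Omega(\sqrt{NT})$ lower bound conjectured by Komiyama, Mehta and Mortazavi, even under our stronger requirement. The lower bound holds for arbitrarily small stakes. With bandit feedback and $N\ge3$, the rate is $\tilde\Theta(N^{1/3}T^{2/3})$. Thus no stake-proof mechanism, however adaptively it explores, does substantially better than one that separates exploration from exploitation.

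## 1 Introduction

A mechanism that rewards forecasters by selecting them gives them a reason to distort their forecasts. Witkowski et al. (2023) removed this distortion from one-shot competitions by holding a lottery for each event. In the online setting, Freeman et al. (2020) obtained no-regret mechanisms for myopic experts, and Frongillo et al. (2021) obtained approximately truthful ones for non-myopic experts. Komiyama, Mehta and Mortazavi (2025), hereafter KMM, were the first to combine no regret with exact truthfulness for non-myopic experts. Their mechanism FPL-ELF has regret $\tilde O(\sqrt{NT})$ with full information, and FPL-ELF-$\varepsilon$ has regret $\tilde O(N^{1/3}T^{2/3})$ with bandit feedback. They conjectured that truthfulness forces both the $\sqrt{NT}$ rate and the $T^{2/3}$ dependence.

These works assume that an expert who is not selected is indifferent to who is. Yet forecasters work for the same firms, pool their winnings, and enter competitions more than once, and the mechanism usually cannot see these ties. Such identity-dependent externalities are well studied in auctions (Jehiel et al., 1999; Fiat et al., 2013). We therefore ask that honesty be optimal for every expert that ranks itself first, whatever its preferences over the others. This requirement, stake-proofness, is an online relative of the *normality* axiom for wagering mechanisms (Lambert et al., 2015). It turns out that both of KMM's mechanisms already satisfy it.

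In this work, we find the best regret that stake-proof mechanisms can achieve. For $T\ge N\ge3$ the rates are as follows.

| Feedback | Without incentives | KMM | Stake-proof minimax rate |
|---|---|---|---|
| Full information | $\Theta(\sqrt{T\log N})$ | $\tilde O(\sqrt{NT})$ | $\tilde\Theta(N^{1/4}\sqrt T)$ |
| Bandit | $\Theta(\sqrt{NT})$ | $\tilde O(N^{1/3}T^{2/3})$ | $\tilde\Theta(N^{1/3}T^{2/3})$ |

Stake-proofness implies KMM's notion of truthfulness, so their first conjecture is false. Their second conjecture holds, up to a logarithm, for stake-proof mechanisms. Our lower bounds use the stakes and make no claim about the model without them.

With full information, stake-proofness essentially forces the selection probabilities to be affine in each round's losses. Lotteries achieve this by using, in effect, one expert's loss per round, and Frongillo et al. (2021) proved that a broad class of lottery mechanisms needs $\Omega(N\log N)$ events to find a good forecaster. We achieve it by multiplying each round's loss vector by a random *complex* number whose moments cancel every nonlinear term. The main difficulty is to ensure that the result is a probability distribution that responds to losses with the right signs. The exponent $1/4$ has the same source in the upper and lower bounds: the OR of $N$ bits has approximate degree $\Theta(\sqrt N)$ (Nisan and Szegedy, 1994).

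With bandit feedback, the closest earlier lower bounds are those of order $T^{2/3}$ for deterministic pay-per-click auctions (Devanur and Kakade, 2009; Babaioff et al., 2014). Randomization removes that barrier: Hu and Simchi-Levi (2026) obtain regret $\tilde O(\sqrt{NT})$ against adversarial rewards with an allocation that is monotone in each arm's own bid. Our lower bound applies to all randomized mechanisms and has a different cause. A temporary leader prevents the mechanism from sampling the other experts. Once that leader has dropped out of contention, stake-proofness forbids its past performance from affecting the choice among the others. The mechanism must therefore always choose as if it had sampled them rarely.

Section 2 defines the game. Sections 3 and 4 state the results for the two feedback models, Section 5 gives the analysis, and Section 6 discusses what remains open. The appendices complete the proofs.

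## 2 The Online Forecasting Game with Stakes

Let $N,T\ge2$. The loss $\ell\colon[0,1]\times\{0,1\}\to[0,1]$ is strictly proper: $r=b$ uniquely minimizes $\mathbb E_{o\sim\mathrm{Bernoulli}(b)}\,\ell(r,o)$. In round $t$, the mechanism selects an expert $I_t$, each expert $j$ has a report $r_{j,t}\in[0,1]$, and an outcome $o_t\in\{0,1\}$ is revealed. Write $\ell_{j,t}=\ell(r_{j,t},o_t)$ and $\ell_t=(\ell_{j,t})_{j\in[N]}$. The mechanism suffers $\ell_{I_t,t}$. It sees every report under full information, and only $r_{I_t,t}$ under bandit feedback. After round $T$ it makes a last selection $I_{T+1}$.

Let $b_{j,t}$ be the probability that expert $j$ assigns to $o_t=1$. The worst-case belief regret of a truthful mechanism is

$$
\mathrm{Reg}=\sup_{b,o}\ \mathbb E\left[\sum_{t=1}^T\ell(b_{I_t,t},o_t)\right]-\min_{j\in[N]}\sum_{t=1}^T\ell(b_{j,t},o_t),
$$

where the supremum applies to the whole difference, ranges over sequences fixed in advance, and assumes honest reports. Lower bounds must depend on the scale of the loss, which we measure by

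$$
\kappa=\tfrac12\sum_{o\in\{0,1\}}\bigl(\ell(\tfrac12,o)-\ell(o,o)\bigr)>0 .
$$

For the squared loss, $\kappa=1/4$.

### 2.1 Stake-proofness under belief independence

We use the belief model of Witkowski et al. (2023) and KMM. A *belief* of expert $j$ is a distribution of $(o_t,r_{-j,t})_{t\in[T]}$ that is independent across rounds. Within a round, the outcome and the other experts' reports may be arbitrarily correlated.

For $\rho\in(0,1]$, a *$\rho$-stake* of expert $j$ is a vector $v$ with $v_j=1$ and $v_k\in[0,\rho]$ for $k\ne j$. The expert values the selection in round $t$ at $v_{I_t}$. Up to normalization, 1-stakes describe all utility functions that rank $j$ first.

**Definition 1 (Stake-proofness).** A mechanism is *stake-proof* if the following holds for every expert $j$, every belief, every nonconstant 1-stake $v$, all rounds $s<t\le T+1$, and every history before round $s$. The honest sequence $b_{j,s:t-1}$ is the unique maximizer of $\mathbb E[v_{I_t}\mid\text{history}]$ over reports $r_{j,s:t-1}$. The history includes any random choices that the mechanism has stored.

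Taking $v=e_j$ gives KMM's notions, Online IC-BI and Bandit Online IC-BI. Because the target round $t$ is arbitrary, honesty also maximizes every nonnegative combination of future payoffs. Taking $v$ to be the indicator of a set covers teams that pool their prizes. It also covers one forecaster who controls several accounts, since switching the accounts to honest reports one at a time never lowers that forecaster's payoff.

Our lower bounds need much less.

**Definition 2 (Weak stake-proofness).** A mechanism is *weakly $(\rho,\xi)$-stake-proof* if, for every expert $j$, belief, $\rho$-stake $v$ and round $t$, no report sequence raises the unconditional expectation $\mathbb E[v_{I_t}]$ by more than $\xi$ above its value under honesty.

Call a function of several vectors *round-affine* if it is affine in each vector when the others are fixed.

**Lemma 1.** *Suppose that for all $s<t$ and every history before round $s$, the conditional probability $p_i$ of $I_t=i$ is a round-affine function of $\ell_s,\dots,\ell_{t-1}\in[0,1]^N$. Suppose also that it is strictly increasing in each of these losses of every expert $j\ne i$. Then the mechanism is stake-proof.*

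*Proof.* The payoff $U=\sum_iv_ip_i=1-\sum_{i\ne j}(1-v_i)p_i$ is round-affine and strictly decreasing in each loss of $j$. Under $j$'s belief the loss vectors are independent, so $\mathbb EU=U(\mathbb E\ell_s,\dots,\mathbb E\ell_{t-1})$. Only the $j$th coordinates depend on $j$'s reports, and honesty uniquely minimizes each of them. ∎

## 3 Full-information Setting

We present our mechanism, FPL-$\mathbb C$, and then state its guarantees and the lower bound.

### 3.1 From FPL-ELF to FPL-$\mathbb C$

FPL-ELF is round-affine because each round's lottery consults a single random expert. We replace this device in three steps.

First, let $\omega_1,\dots,\omega_T$ be independent copies of $\omega=2e^{\mathrm i\vartheta}$, where $\vartheta$ has density $(1+\cos\vartheta)/(2\pi)$ on $[-\pi,\pi]$. Then

$$
\mathbb E\,\omega=1,\qquad \mathbb E\,\omega^k=0\quad(k\ge2). \tag{1}
$$

Define the complex random walk $Z_t=-\eta\sum_{s\le t}\omega_s\ell_s$. By (1), $\mathbb Ef(Z_t)$ is round-affine for every entire function $f$. Random reweighting of past rounds appears in sampled fictitious play (Li and Tewari, 2018), and imaginary noise is a known way to remove nonlinear bias in statistics (Stefanski, 1989).

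Second, we choose $f$. Follow the Perturbed Leader plays the gradient of a smoothed maximum (Abernethy et al., 2014). Let $F$ be the distribution function of $G+\Gamma$, where $G$ is standard normal and $\Gamma$ is an independent standard Gumbel variable. The function $F$ extends to an entire function. For a polynomial $g$ and $z\in\mathbb C^N$, put

$$
u(z,\theta)=\frac1N\sum_{j=1}^NF(\theta-z_j),\qquad
\Psi_g(z)=\int_{\mathbb R}\bigl[g(u(0,\theta))-g(u(z,\theta))\bigr]\,d\theta .
$$

For $g(u)=u^n$ this is, up to a constant, the expected maximum of $n$ perturbed scores of randomly drawn experts. We need $n\ge N$ in order to find the best expert, but a polynomial of high degree grows too quickly away from the real axis. We therefore approximate $u^n$ by a polynomial of degree about $\sqrt n$. Set

$$
\Lambda=\lceil40\log(2NT)\rceil,\quad K=N\Lambda,\quad d=\lceil\sqrt N\Lambda\rceil,\quad n=K+d+2,\quad\eta=\frac1{15\sqrt{dT}} .
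$$

Let $\mathsf T_k$ be the $k$th Chebyshev polynomial and let $S$ be a sum of $K$ independent uniform signs. Define polynomials $h$ and $q$ by

$$
h(u)=u^d\,\mathbb E\bigl[\mathsf T_{|S|}(u)\,\mathbf 1\{|S|\le d\}\bigr],\qquad q''=n(n-1)h,\quad q(0)=0,\quad q(1)=1. \tag{2}
$$

The expectation in (2) is the approximation of $u^K$ due to Newman and Rivlin (1976), in the form given by Sachdeva and Vishnoi (2014). The extra factor $u^d$ controls its error at complex arguments. Our potential is $\Psi=\Psi_q$.

Third, we absorb the remaining error by mixing in a little of a strictly truthful rule, a device also used by Nissim et al. (2012) and Fiat et al. (2013). The rule is a version of ELF (Witkowski et al., 2023):

$$
\hat p_{i,t}=\frac1N-\frac1{2NT}\sum_{s<t}\Bigl(\ell_{i,s}-\frac1N\sum_{k=1}^N\ell_{k,s}\Bigr).
$$

> **Algorithm 1: FPL-$\mathbb C$.** In each round $t=1,\dots,T+1$, use fresh randomness to draw $I_t$ from
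> $$p_t=\Bigl(1-\frac1T\Bigr)\bar p_t+\frac1T\,\hat p_t,\qquad\text{where }\ \bar p_t=\mathbb E_\omega\,\nabla\Psi(Z_{t-1}).$$

### 3.2 Incentive compatibility

**Theorem 1.** *For every loss sequence, each $p_t$ is a probability vector. Moreover, FPL-$\mathbb C$ is stake-proof, and hence Online IC-BI.*

### 3.3 Regret

**Theorem 2.** *For all $\ell_1,\dots,\ell_T\in[0,1]^N$, FPL-$\mathbb C$ satisfies*

$$
\sum_{t=1}^T\langle p_t,\ell_t\rangle-\min_{i}\sum_{t=1}^T\ell_{i,t}\le15\sqrt{dT}\,\bigl(1+\log(2N)\bigr)+2=O\Bigl(N^{1/4}\sqrt{T\log(NT)}\,\log N\Bigr).
$$

At $T=N^2$, for example, this is $\tilde O(N^{5/4})$, whereas the lower bound conjectured by KMM is $\Omega(N^{3/2})$. The exponent $1/4$ cannot be improved.

**Theorem 3.** *For every $\rho>0$, every weakly $(\rho,0)$-stake-proof mechanism has*

$$
\mathrm{Reg}\ge\frac{\kappa}{200}\min\bigl\{T,\ N^{1/4}\sqrt T\bigr\}.
$$

The bound does not depend on $\rho$, and its proof uses only experts with a stake in at most one other expert.

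## 4 Bandit Setting

### 4.1 Exploration-separated lotteries

We recall FPL-ELF-$\varepsilon$, for $\varepsilon\in(0,1)$. With probability $\varepsilon$, round $t$ explores by selecting a uniformly random expert. Otherwise it exploits. For each past exploration round $s$, it draws a fresh "sad point" $W_{I_s,s}\sim\mathrm{Bernoulli}(\frac12+\frac14\ell_{I_s,s})$, and it sets all other $W_{k,s}$ to zero. It then selects the minimizer of $W_{k,0}+\sum_{1\le s<t}W_{k,s}$.

KMM take the $W_{k,0}$ to be small uniform tie-breakers. We also consider the *Gumbel version*, in which $W_{k,0}=-\Gamma_k/\varepsilon$ for fresh independent standard Gumbel variables $\Gamma_k$.

**Proposition 1.** *FPL-ELF, FPL-ELF-$\varepsilon$ and the Gumbel version are stake-proof. With $\varepsilon=\min\{\frac12,(N\log N/T)^{1/3}\}$, the Gumbel version has $\mathrm{Reg}\le7(N\log N)^{1/3}T^{2/3}$.*

This is the familiar rate for exploration-separated algorithms (Babaioff et al., 2014). Appendix A gives the short proof.

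### 4.2 Regret

Our main bandit result is that this rate is essentially optimal.

**Theorem 4.** *Let $N\ge3$, $\rho\in(0,1]$ and $0\le\xi\le\rho/(32\log_2T)$. Every weakly $(\rho,\xi)$-stake-proof bandit mechanism has*

$$
\mathrm{Reg}\ge\frac{\kappa}{250}\min\left\{T,\ \frac{(\rho N)^{1/3}\,T^{2/3}}{\log_2T}\right\}.
$$

This lower bound does not depend on exact truthfulness. Its proof uses only one deviation, which is to report $1/2$ in every round. So under any bandit algorithm with smaller regret, there is a situation in which an expert with a stake gains $\Omega(\rho/\log T)$ in some target round by withholding what it knows.

## 5 Regret Analysis

### 5.1 Analyzing complex perturbations

We write $\langle a,b\rangle=\sum_ia_ib_i$, without conjugation.

**Lemma 2.** *If $f\colon\mathbb C^N\to\mathbb C$ is entire, then $\mathbb Ef(z+\omega a)=f(z)+\langle a,\nabla f(z)\rangle$ for all $z,a\in\mathbb C^N$.*

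*Proof.* The Taylor series in $\omega$ converges uniformly on $|\omega|=2$. Integrate it term by term and use (1). ∎

The next theorem is our main technical result and is proved in Appendix B. It says that $\Psi$ behaves like a smoothed maximum on all of $\mathbb C^N$, up to the error

$$
\mathcal E(z)=\delta\exp\bigl(20d\,\|\operatorname{Im}z\|_\infty^2\bigr),\qquad\delta=\frac1{8N^3T^2}.
$$

**Theorem 5 (Potential).** *The function $\Psi$ is entire and real on $\mathbb R^N$, with $\Psi(0)=0$ and $\sum_i\partial_i\Psi\equiv1$. For all $z\in\mathbb C^N$ and $i\ne j$:*

- *(a)* $\operatorname{Re}\partial_i\Psi(z)\ge-\mathcal E(z)$;
- *(b)* $\operatorname{Re}\partial_j\partial_i\Psi(z)\le\mathcal E(z)$;
- *(c)* $\operatorname{Re}\Psi(z)\ge\operatorname{Re}z_i-\log(2N)-1-3\|z\|_\infty\,\mathcal E(z)$.

Along the random walk, this error is negligible on average.

**Lemma 3.** *If $Z=-\eta\sum_{s\in B}\omega_s\ell_s$ with $B\subseteq[T]$, then $\mathbb E\exp(20d(\operatorname{Im}Z_j)^2)\le2$ for each coordinate $j$. Consequently, $\mathbb E\,\mathcal E(Z)\le1/(4N^2T^2)$.*

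*Proof.* The variable $Y=\operatorname{Im}Z_j$ is a sum of at most $T$ independent centered terms in $[-2\eta,2\eta]$. Hoeffding's lemma gives $\mathbb Ee^{\lambda Y}\le e^{2\lambda^2\eta^2T}$. With $G$ an independent standard normal,

$$
\mathbb Ee^{20dY^2}=\mathbb Ee^{\sqrt{40d}\,GY}\le\mathbb Ee^{80d\eta^2TG^2}=(1-160/225)^{-1/2}\le2 .
$$

Summing over coordinates gives $\mathbb E\,\mathcal E(Z)\le2N\delta$. ∎

*Proof of Theorem 1.* The vector $\bar p_t$ is real, because $\Psi(\bar z)=\overline{\Psi(z)}$ and the law of $\omega$ is invariant under conjugation. The coordinates of $\bar p_t$ and of $\hat p_t$ each sum to one. We have $\hat p_{i,t}\ge1/(2N)$, so Theorem 5(a) and Lemma 3 give

$$
p_{i,t}\ge\frac1{2NT}-\frac1{4N^2T^2}>0 .
$$

Now fix $s<t$, and let $Z'$ be $Z_{t-1}$ without its round-$s$ term. By Lemma 2,

$$
\bar p_{i,t}=\mathbb E\,\partial_i\Psi(Z')-\eta\sum_j\ell_{j,s}\,\mathbb E\,\partial_j\partial_i\Psi(Z').
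$$

Hence $p_{i,t}$ is round-affine. For $j\ne i$, Theorem 5(b) and Lemma 3 give

$$
\frac{\partial p_{i,t}}{\partial\ell_{j,s}}\ge\frac1{2N^2T^2}-\frac{\eta}{4N^2T^2}>0 .
$$

Lemma 1 completes the proof. ∎

*Proof of Theorem 2.* Lemma 2 gives an exact identity with no second-order term:

$$
\mathbb E\Psi(Z_t)-\mathbb E\Psi(Z_{t-1})=-\eta\langle\bar p_t,\ell_t\rangle .
$$

Sum over $t$. Then apply Theorem 5(c) and Lemma 3, using $\mathbb EZ_T=-\eta\sum_t\ell_t$ and $\|Z_T\|_\infty\le2\eta T$. For every $i$,

$$
\eta\sum_{t=1}^T\langle\bar p_t,\ell_t\rangle=-\mathbb E\Psi(Z_T)\le\eta\sum_{t=1}^T\ell_{i,t}+\log(2N)+1+\frac{6\eta T}{4N^2T^2}.
$$

So the sequence $\bar p_t$ has regret at most $(1+\log(2N))/\eta+1$. The sequence $\hat p_t$ has regret at most $T$ and weight $1/T$, so it adds at most one. ∎

### 5.2 Informed and uninformed experts

Both lower bounds use the same family of instances, indexed by *profiles* $\mu\in[0,1]^{N\times T}$. The outcomes are independent fair coins. Independently of these, draw independent bits $x_{k,t}\sim\mathrm{Bernoulli}(\mu_{k,t})$, and set

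$$
b_{k,t}=\begin{cases}o_t&\text{if }x_{k,t}=1,\\ 1/2&\text{if }x_{k,t}=0.\end{cases}
$$

Write $\mathbb P_\mu$ for the law of the game under honest reporting. Given expert $j$'s own sequence $b_{j,1:T}$, the pairs $(o_t,b_{-j,t})$ are independent across rounds, and $o_t$ has mean $b_{j,t}$. This conditional law is therefore a belief to which Definition 2 applies.

Let $R$ be any positive number with $R\ge\mathrm{Reg}/\kappa$. Then

$$
\sum_{t\le H}\mathbb E_\mu\bigl[\mu_{i,t}-\mu_{I_t,t}\bigr]\le R\qquad\text{for all }\mu,\ i\in[N],\ H\le T. \tag{3}
$$

Indeed, the expected loss of expert $k$ in round $t$ is a constant minus $\kappa\mu_{k,t}$, and $I_t$ is independent of $(o_t,x_t)$. This proves (3) for $H=T$. For smaller $H$, set the profile to zero after round $H$.

We draw two consequences from the incentive constraints. The first is proved in Appendix A.

**Lemma 4.** *For a weakly $(\rho,0)$-stake-proof mechanism, $\mathbb P(I_t=i\mid x)$ is a round-affine function of $x_1,\dots,x_{t-1}\in\{0,1\}^N$.*

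The second says that an expert who is unlikely to be selected has little effect on the choice among the others.

**Lemma 5.** *Let $\mu^\circ$ be obtained from $\mu$ by setting $\mu_{N,s}=0$ for all $s$. For a weakly $(\rho,\xi)$-stake-proof mechanism and $i\ne N$,*

$$
\bigl|\mathbb P_\mu(I_t=i)-\mathbb P_{\mu^\circ}(I_t=i)\bigr|\le\frac{\mathbb P_\mu(I_t=N)+\xi}{\rho}.
$$

*Proof.* Let $p$ and $p^\circ$ be the two laws of $I_t$. Under $\mu$, expert $N$ can produce the law $p^\circ$ by always reporting $1/2$. Averaging Definition 2 over its beliefs gives $\langle v,p^\circ-p\rangle\le\xi$ for each of its $\rho$-stakes $v$. Taking $v=e_N+\rho e_i$ gives $\rho(p_i^\circ-p_i)\le p_N+\xi$. Taking $v=e_N+\rho\sum_{k\ne i,N}e_k$ gives $\rho(p_i-p_i^\circ)\le(1-\rho)p_N+\xi$. ∎

### 5.3 The lower bound for the full-information setting

We show that low regret produces a polynomial of degree $O(R^2/T)$ that detects a single nonzero bit. We then bound the degree from below by symmetrization and Markov's inequality, following Nisan and Szegedy (1994).

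*Proof of Theorem 3.* Let $\gamma=8R/T$. If $\gamma>1$, then $R>T/8$ and we are done, so assume $\gamma\le1$. Let $A$ consist of the $\lfloor N/2\rfloor$ experts with the fewest expected selections under the profile $\mu\equiv\frac12$. By Lemma 4,

$$
f(x_1,\dots,x_T)=\frac1T\sum_{t=1}^T\mathbb P(I_t\in A\mid x)
$$

is round-affine. Its round-affine extension to $([0,1]^N)^T$ equals $\mathbb E_\mu f(x)$ at $\mu$, so it takes values in $[0,1]$.

For $y\in\{0,1\}^N$, let $\Phi(y)$ be the value of $f$ when every argument equals $(\mathbf 1+\gamma y)/2$. The choice of $A$ and inequality (3) give

$$
\Phi(0)\le\tfrac12,\qquad\Phi(e_i)\ge1-\frac{2R}{\gamma T}=\tfrac34\quad(i\in A). \tag{4}
$$

Let $\sigma_1,\dots,\sigma_T$ be independent uniform signs. Since $f$ is round-affine,

$$
\Phi(y)=\mathbb E_\sigma\left[\prod_{s=1}^T(1+\gamma\sigma_s)\ f\Bigl(\frac{\mathbf 1+\sigma_1y}2,\dots,\frac{\mathbf 1+\sigma_Ty}2\Bigr)\right]=:\sum_{k=0}^T\gamma^k\Phi_k(y).
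$$

This is an identity in $\gamma$, and the left side is a polynomial in $\gamma y$. Hence $\Phi_k$ is a homogeneous polynomial of degree $k$ in $y$. The coefficient of $\gamma^k$ in the product has second moment $\binom Tk$, so Cauchy–Schwarz gives $|\Phi_k(y)|\le\binom Tk^{1/2}$.

Put $\lambda=\gamma^2T$. By (4), $\frac14\le\sum_{k\ge1}\lambda^{k/2}$, which forces $\lambda\ge1/25$. Therefore $D=\lceil100\lambda\rceil$ satisfies $4\le D\le125\lambda$. The truncation $\Phi_{\le D}=\sum_{k\le D}\gamma^k\Phi_k$ has error

$$
|\Phi(y)-\Phi_{\le D}(y)|\le\sum_{k>D}(e\lambda/k)^{k/2}\le\sum_{k>D}2^{-k}\le\tfrac1{16}.
$$

Let $Q(\alpha)=\mathbb E\,\Phi_{\le D}(y)$, where the $y_i$ are independent $\mathrm{Bernoulli}(\alpha)$ for $i\in A$ and zero otherwise. Then $Q$ has degree at most $D$ and maps $[0,1]$ into $[-\frac1{16},\frac{17}{16}]$. By (4),

$$
Q'(0)=\sum_{i\in A}\bigl(\Phi_{\le D}(e_i)-\Phi(0)\bigr)\ge\frac{3|A|}{16}\ge\frac N{16}.
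$$

Markov's inequality for polynomials says that a polynomial of degree at most $D$ mapping $[0,1]$ into an interval of length $L$ has derivative at most $LD^2$ there. So $D^2\ge N/18$. It follows that $64R^2/T=\lambda\ge\sqrt N/531$, which gives $R\ge N^{1/4}\sqrt T/200$. ∎

### 5.4 The lower bound for the bandit setting

Expert $N$ serves as a *decoy*. We split the past of a round $t$ into dyadic blocks according to the binary expansion of $t-1$. For each block, we let the decoy lead until the end of that block and then stop being informed. Its lead is large enough to suppress exploration, yet small enough that it is rarely selected in round $t$. Lemma 5 then limits the influence of the block even when the decoy never leads. Dekel et al. (2014) also use the binary expansion of time, in a different way, for bandits with switching costs.

We use the standard change of measure of Auer et al. (2002). Suppose that, before round $t$, two profiles differ only in that $\mu_{i,s}=\frac12$ and $\mu'_{i,s}=\frac12+\gamma$ for $s\in B\subseteq[t-1]$, where $\gamma\le\frac14$. The observation in round $s$ is equivalent to $(o_s,x_{I_s,s})$, and the Bernoulli divergence satisfies $\mathrm{kl}(\frac12,\frac12+\gamma)\le4\gamma^2$. The chain rule and Pinsker's inequality give

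$$
\bigl|\mathbb P_{\mu'}(I_t=i)-\mathbb P_\mu(I_t=i)\bigr|\le\gamma\Bigl(2\sum_{s\in B}\mathbb P_\mu(I_s=i)\Bigr)^{1/2}. \tag{5}
$$

*Proof of Theorem 4.* Let $J=\lfloor\log_2T\rfloor$, $H=2^J$ and $\gamma=8R/H$. If $\gamma>\frac14$, then $R>T/64$ and we are done, so assume $\gamma\le\frac14$.

For $i\in[N-1]$ and $a\ge0$, define the profile $\mu(i,a)$ as follows. The decoy's entries are $0$, expert $i$'s entries after round $a$ are $\frac12+\gamma$, and all other entries are $\frac12$. For $t\in[H]$ and $0\le m\le J$, let $t_m=2^m\lfloor(t-1)/2^m\rfloor$, and define

$$
A_m=\frac1{H(N-1)}\sum_{t=1}^H\sum_{i=1}^{N-1}\mathbb P_{\mu(i,t_m)}(I_t=i).
$$

Since $t_J=0$, inequality (3) gives

$$
A_J\ge1-\frac R{\gamma H}=\frac78. \tag{6}
$$

*The recent past.* Let $m_0$ be the least integer $m\ge0$ with $2^m\ge128R/\rho$, or $J$ if that is smaller. There are at most $2^{m_0}-1\le256R/\rho$ rounds strictly between $t_{m_0}$ and $t$. Use (5) to compare $\mu(i,t_{m_0})$ with the profile in which $i$ has no advantage. That profile does not depend on $i$, so averaging over $i$ with Jensen's inequality gives

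$$
A_{m_0}\le\frac1{N-1}+\gamma\sqrt{\frac{512R}{\rho(N-1)}}. \tag{7}
$$

*One dyadic scale.* Fix $m_0\le m<J$ and put $\Delta=\rho2^m/(64JH)$. Let $\mu(i,c;b)$ equal $\mu(i,c)$, except that the decoy's entries are $\frac12+\Delta$ in rounds $1,\dots,b$. For a given $t$, write $a=t_{m+1}$ and $b=t_m$. Two applications of Lemma 5 give

$$
\begin{aligned}
\mathbb P_{\mu(i,a)}(I_t=i)-\mathbb P_{\mu(i,b)}(I_t=i)\le{}&\frac{\mathbb P_{\mu(i,a;b)}(I_t=N)+\mathbb P_{\mu(i,b;b)}(I_t=N)+2\xi}{\rho}\\
&+\Bigl[\mathbb P_{\mu(i,a;b)}(I_t=i)-\mathbb P_{\mu(i,b;b)}(I_t=i)\Bigr].
\end{aligned}\tag{8}
$$

We first bound the fraction. Under $\mu(i,c;b)$, the quantity $\mu_{i,s}-\mu_{I_s,s}$ is at least $-\Delta$ for $s\le b$, and at least $\frac12\mathbf 1\{I_s=N\}$ for $s>b$. So (3) gives

$$
\sum_{b<s\le H}\mathbb P_{\mu(i,c;b)}(I_s=N)\le2(R+\Delta H).
$$

The $2^m$ rounds $t\in(b,b+2^m]$ share the same $a$ and $b$. Averaged over them, the fraction in (8) is at most

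$$
\frac{4(R+\Delta H)}{\rho2^m}+\frac{2\xi}\rho\le\frac{4R}{\rho2^m}+\frac1{8J}.
$$

We next bound the bracket. Let $\nu$ be the profile in which the decoy always has $\frac12+\Delta$ and everyone else always has $\frac12$. It agrees with $\mu(i,b;b)$ through round $b$. By (5), the bracket is therefore at most

$$
\gamma\Bigl(2\sum_{a<s\le b}\mathbb P_\nu(I_s=i)\Bigr)^{1/2}.
$$

By (3), $\sum_{s\le H}\mathbb P_\nu(I_s\ne N)\le R/\Delta$. Each round $s$ lies in $(t_{m+1},t_m]$ for at most $2^m$ values of $t$. By Jensen's inequality, the average of the bracket over $i$ and $t$ is at most

$$
\gamma\sqrt{\frac2{N-1}\cdot\frac{2^m}H\cdot\frac R\Delta}=\gamma\sqrt{\frac{128JR}{\rho(N-1)}}.
$$

We have shown that

$$
A_{m+1}-A_m\le\frac{4R}{\rho2^m}+\frac1{8J}+\gamma\sqrt{\frac{128JR}{\rho(N-1)}}. \tag{9}
$$

*Summing the scales.* By the choice of $m_0$, the first terms on the right of (9) sum to at most $1/16$ over $m_0\le m<J$. Combining (6), (7) and (9), and using $N\ge3$, we obtain

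$$
\frac78\le\frac12+\frac1{16}+\frac18+34J^{3/2}\gamma\sqrt{\frac R{\rho(N-1)}}.
$$

Substitute $\gamma=8R/H$ and use $H\ge T/2$ and $N-1\ge2N/3$. This gives $R^{3/2}\ge T\sqrt{\rho N}/(3600J^{3/2})$, and hence $R\ge(\rho N)^{1/3}T^{2/3}/(250J)$. ∎

## 6 Discussion

Stake-proofness constrains the two feedback models differently. With full information it limits the algebraic degree of the selection rule, which costs $N^{1/4}$ and leaves the $\sqrt T$ dependence intact. With bandit feedback it limits the use of adaptively collected samples, which raises the exponent of $T$ to $2/3$.

**Sampling.** FPL-$\mathbb C$ can be sampled exactly without evaluating $\bar p_t$. Let $X=\sum_j\exp(20d(\operatorname{Im}Z_{t-1,j})^2)$, so that $X\ge N$ and $\bar X:=\mathbb EX\le2N$. Draw the $\omega_s$ from their joint law reweighted by $X/\bar X$, and set

$$
\tilde p=\Bigl(1-\frac1T\Bigr)\frac{\bar X}X\operatorname{Re}\nabla\Psi(Z_{t-1})+\frac1T\hat p_t .
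$$

By Theorem 5, $\tilde p$ is nonnegative and has total mass at most $2$. Its mean is $p_t$. Output $i$ with probability $\tilde p_i/2$, and otherwise start again. This takes two trials on average. The reweighted law is a mixture of product laws, by the Gaussian identity in the proof of Lemma 3, and each $\partial_i\Psi$ is a one-dimensional integral. We have not analyzed the bit complexity of this procedure.

**An analogy with quantum search.** Bounded round-affine functions are closely related to the bounded block-multilinear polynomials that Aaronson and Ambainis (2015) associate with quantum query algorithms. FPL-$\mathbb C$ reduces the number of rounds needed for nontrivial regret from about $N$ to about $\sqrt N$, which is the saving familiar from quantum search. The mechanism itself is classical and reads every report.

**Other forms of cooperation.** Stake-proofness concerns reports from a fixed set of accounts. It does not prevent the creation of new accounts. Nor does it prevent experts with different beliefs from profiting through binding agreements on joint reports and side payments, as studied by Chun and Shachter (2011).

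**Remaining gaps.** For constant $\rho$, our upper and lower bounds differ by a factor of $O(\sqrt{\log(NT)}\log N)$ with full information and $O((\log N)^{1/3}\log T)$ with bandit feedback. We do not know whether the factor $\rho^{1/3}$ in Theorem 4 is tight.

## References

- S. Aaronson and A. Ambainis. Forrelation: A problem that optimally separates quantum from classical computing. *STOC*, 2015.
- J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.
- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- M. Babaioff, Y. Sharma, and A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. *SIAM Journal on Computing*, 2014.
- S. Chun and R. Shachter. Strictly proper mechanisms with cooperating players. *UAI*, 2011.
- O. Dekel, J. Ding, T. Koren, and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014.
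- N. Devanur and S. Kakade. The price of truthfulness for pay-per-click auctions. *EC*, 2009.
- A. Fiat, A. Karlin, E. Koutsoupias, and A. Vidali. Approaching utopia: Strong truthfulness and externality-resistant mechanisms. *ITCS*, 2013.
- R. Freeman, D. Pennock, C. Podimata, and J. Wortman Vaughan. No-regret and incentive-compatible online learning. *ICML*, 2020.
- R. Frongillo, R. Gomez, A. Thilagar, and B. Waggoner. Efficient competitions and online learning with strategic forecasters. *EC*, 2021.
- H. Hu and D. Simchi-Levi. Optimal ex-post monotone allocation in adversarial multi-armed bandits. arXiv:2612.32604, 2026.
- P. Jehiel, B. Moldovanu, and E. Stacchetti. Multidimensional mechanism design for auctions with externalities. *Journal of Economic Theory*, 1999.
- J. Komiyama, N. Mehta, and A. Mortazavi. No-regret incentive-compatible online learning under exact truthfulness with non-myopic experts. arXiv:2502.11483, 2025.
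- N. Lambert, J. Langford, J. Wortman Vaughan, Y. Chen, D. Reeves, Y. Shoham, and D. Pennock. An axiomatic characterization of wagering mechanisms. *Journal of Economic Theory*, 2015.
- Z. Li and A. Tewari. Sampled fictitious play is Hannan consistent. *Games and Economic Behavior*, 2018.
- D. Newman and T. Rivlin. Approximation of monomials by lower degree polynomials. *Aequationes Mathematicae*, 1976.
- N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.
- K. Nissim, R. Smorodinsky, and M. Tennenholtz. Approximately optimal mechanism design via differential privacy. *ITCS*, 2012.
- S. Sachdeva and N. Vishnoi. Faster algorithms via approximation theory. *Foundations and Trends in Theoretical Computer Science*, 2014.
- L. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods*, 1989.
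- J. Witkowski, R. Freeman, J. Wortman Vaughan, D. Pennock, and A. Krause. Incentive-compatible forecasting competitions. *Management Science*, 2023.

## Appendix A: Incentive compatibility proofs

### A.1 Proof of Lemma 4

Fix an expert $j$, a $\rho$-stake $v$, rounds $s<t$, and the vectors $x_{s'}$ for $s'\ne s$. Let $U(r,a,o)\in[0,1]$ be the expectation of $v_{I_t}$ when, in round $s$, expert $j$ reports $r$, the others report $a$, and the outcome is $o$. All other rounds are generated from the fixed $x_{s'}$ with fair outcomes.

Take any distribution of $(a,o)$, and let $b$ be the mean of $o$. Then $r=b$ maximizes $\mathbb EU(r,a,o)$. To see this, condition on $j$'s forecasts in the other rounds, apply Definition 2 to the resulting belief, and average.

Fix $a,a'\in[0,1]^{N-1}$. For $c\in\{a,a'\}$, define

$$
V_c(b)=\max_r\,\bigl\{bU(r,c,1)+(1-b)U(r,a',0)\bigr\}.
$$

This function is convex and 1-Lipschitz on $[0,1]$. The maximum is attained at $r=b$, so $V_c'(b)=U(b,c,1)-U(b,a',0)$ for almost every $b$.

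Let $\psi(b)=U(b,a,1)-U(b,a',1)$. Then $b\psi(b)=V_a(b)-V_{a'}(b)$, and the derivative of this difference equals $\psi(b)$ almost everywhere. Thus $\psi$ is locally Lipschitz on $(0,1]$ with $\psi'=0$ almost everywhere, so it is constant there. In particular, $U(1,a,1)-U(\frac12,a,1)$ does not depend on $a$. By symmetry, neither does $U(0,a,0)-U(\frac12,a,0)$.

Changing $x_{j,s}$ from $0$ to $1$ changes $\mathbb E[v_{I_t}\mid x]$ by the average of these two differences. This change is therefore independent of $x_{-j,s}$. Applying this to $v=e_j$ and to $v=e_j+\rho e_i$, and subtracting, gives the same conclusion for $\mathbb P(I_t=i\mid x)$ for every $i$. Since $j$ was arbitrary, every discrete partial derivative of this function in $x_s$ is constant in $x_s$. Hence it is affine in $x_s$. ∎

### A.2 Proof of Proposition 1

Condition on a history before round $s$, and fix the losses. The sad points used in an exploitation round $t>s$ are independent across rounds. For $s\le s'<t$, round $s'$ gives a point to expert $k$ with probability $\frac\varepsilon N(\frac12+\frac14\ell_{k,s'})$, and otherwise to nobody. So $\mathbb P(I_t=i)$ is round-affine. Its coefficient on $\ell_{j,s'}$ is a positive multiple of

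$$
\mathbb P(i\text{ is the minimizer}\mid j\text{ gets the point})-\mathbb P(i\text{ is the minimizer}\mid\text{nobody gets it}).
$$

For $i\ne j$, giving $j$ a point never takes the win away from $i$. It hands the win to $i$ on an event of positive probability: there are no other points, $W_{j,0}$ is the smallest noise, and $W_{i,0}$ is the second smallest and below $W_{j,0}+1$. So the coefficient is positive, and Lemma 1 applies. The same argument covers FPL-ELF, where every round exploits and gives a point to $k$ with probability $\frac1N(\frac12+\frac14\ell_{k,s'})$.

The regret bound is trivial when $\varepsilon=\frac12$. Otherwise, we may draw each sad point only once, since this preserves the law of each $I_t$. The exploitation distribution $w_t$ of the Gumbel version is then exponential weights with rate $\varepsilon$ on the binary losses $W_t$. The standard second-order bound for exponential weights gives

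$$
\sum_t\bigl(\langle w_t,W_t\rangle-W_{i,t}\bigr)\le\frac{\log N}\varepsilon+\frac\varepsilon2\sum_t\langle w_t,W_t\rangle .
$$

Take expectations, multiply by $4N/\varepsilon$, and add $\varepsilon T$ for exploration. The result is $\mathrm{Reg}\le4N\log N/\varepsilon^2+3\varepsilon T=7(N\log N)^{1/3}T^{2/3}$. ∎

## Appendix B: Bounds on the potential

We compare $\Psi$ with the ideal potential $\Psi^0:=\Psi_g$ for $g(u)=u^n$. The parameters satisfy $\Lambda\le d\le K$, $n\le3N\Lambda$, $d^2/K\ge\Lambda$ and $\Lambda^2\le e^{\Lambda/4}$. Therefore

$$
6n^2e^{-\Lambda/2}\le54N^2e^{-\Lambda/4}\le54N^2(2NT)^{-10}\le\delta. \tag{10}
$$

For $\tau\in[0,1]$, define

$$
\Omega_\tau=\{u\in\mathbb C:\ |u|\le1,\ |\operatorname{Im}u|\le\tau(1-|u|)\}.
$$

This set is closed and convex, contains $[0,1]$, and has diameter at most $2$.

### B.1 Damped Chebyshev approximation

It is essential in the next lemma that the exponent is quadratic in $\tau$.

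**Lemma 6.** *For $u\in\Omega_\tau$, we have $|h(u)-u^{n-2}|\le3\exp(-\Lambda/2+d\tau^2/4)$. For all $u\in\mathbb C$, we have $|h(u)|\le e^d\max\{1,|u|\}^{2d}$.*

*Proof.* Write $u=\cos(a+\mathrm ib)$ with $a$ real and $b\ge0$. Then

$$
|\mathsf T_k(u)|\le e^{kb},\qquad|u|^2=\cos^2a+\sinh^2b,\qquad|\operatorname{Im}u|=|\sin a|\sinh b .
$$

Since $\sinh b\le|u|$, we have $e^b\le|u|+\sqrt{1+|u|^2}\le e\max\{1,|u|\}$. This proves the second claim.

Now let $u\in\Omega_\tau$ and $w=1-|u|$. We claim that $b\le\tau\sqrt w$. If $w=0$, then $u=\pm1$ and $b=0$. Otherwise $\sin^2a\ge1-|u|^2\ge w$, so $b\le\sinh b\le\tau w/\sqrt w$.

Let $P(u)$ be the expectation in (2), and let $b_0=d/K$. We have $\mathbb E\,\mathsf T_{|S|}(u)=\mathbb E\cos(S(a+\mathrm ib))=u^K$. On any event $B$ on which $(b-b_0)(|S|-d)\le0$,

$$
\mathbb E\bigl[e^{b|S|}\mathbf 1_B\bigr]\le e^{(b-b_0)d}\,\mathbb Ee^{b_0|S|}\le2e^{bd-d^2/(2K)}. \tag{11}
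$$

If $b\le b_0$, take $B=\{|S|>d\}$; then (11) bounds $|u^K-P(u)|$. If $b>b_0$, take $B=\{|S|\le d\}$; then (11) bounds $|P(u)|$, and also

$$
|u|^K\le e^{-Kw}\le e^{-Kb^2}\le e^{-d^2/K}.
$$

In both cases $|u^K-P(u)|\le3e^{bd-\Lambda/2}$. Multiply by $|u|^d\le e^{-dw}$, and use $b-w\le\tau\sqrt w-w\le\tau^2/4$. ∎

### B.2 The smoothed maximum at complex arguments

Let $\varphi$ be the standard normal density. The formula

$$
F(\zeta)=\int_{\mathbb R}\exp(-e^{-a})\,\varphi(\zeta-a)\,da
$$

defines the entire extension of $F$. Each of $F$, $1-F$ and $F'$ is the convolution of a bounded nonnegative function with $\varphi$. Since $|\varphi(x+\mathrm iy)|=e^{y^2/2}\varphi(x)$,

$$
|f(x+\mathrm iy)|\le e^{y^2/2}f(x)\qquad\text{for }f\in\{F,\,1-F,\,F'\}. \tag{12}
$$

On the real line, $F'$ is a density bounded by $1$, and $F'(x)=O(e^{-|x|})$. By (12), the integral defining $\Psi_g$ converges locally uniformly in $z$. So $\Psi_g$ is entire, and for $i\ne j$,

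$$
\begin{aligned}
\partial_i\Psi_g(z)&=\frac1N\int g'(u(z,\theta))\,F'(\theta-z_i)\,d\theta,\\
\partial_j\partial_i\Psi_g(z)&=-\frac1{N^2}\int g''(u(z,\theta))\,F'(\theta-z_i)F'(\theta-z_j)\,d\theta .
\end{aligned}\tag{13}
$$

By (12), $u(z,\theta)$ tends to $0$ as $\theta\to-\infty$ and to $1$ as $\theta\to+\infty$. Hence

$$
\sum_i\partial_i\Psi_g(z)=\int\frac{d}{d\theta}\,g(u(z,\theta))\,d\theta=g(1)-g(0). \tag{14}
$$

**Lemma 7.** *If $\|\operatorname{Im}z\|_\infty\le\beta$, then $|u(z,\theta)|\le e^{\beta^2/2}$ for all real $\theta$. If also $\beta\le1/3$, then $u(z,\theta)\in\Omega_{2\beta}$.*

*Proof.* The first claim follows from (12). For the second, the identity $F(\zeta)=\mathbb E\exp(-e^{G-\zeta})$ holds for real $\zeta$, and so by analytic continuation for $|\operatorname{Im}\zeta|<\pi/2$. If $|\operatorname{Im}\zeta|\le\beta$, then $e^{G-\zeta}=a+\mathrm ib$ with $a>0$ and $|b|\le a\tan\beta\le2\beta a$. Consequently

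$$
|\operatorname{Im}e^{-a-\mathrm ib}|\le2\beta ae^{-a}\le2\beta(1-e^{-a}),
$$

so $e^{-a-\mathrm ib}\in\Omega_{2\beta}$. The number $u(z,\theta)$ is an average of such points, and $\Omega_{2\beta}$ is closed and convex. ∎

**Lemma 8.** *If $\|\operatorname{Im}z\|_\infty\le1/3$ and $i\ne j$, then $\operatorname{Re}\partial_i\Psi^0(z)\ge0$, $\operatorname{Re}\partial_j\partial_i\Psi^0(z)\le0$, and*

$$
\operatorname{Re}\Psi^0(z)\ge\operatorname{Re}z_i-\log(2N)-1-2\delta\|z\|_\infty .
$$

*Proof.* For $k\in[n]$, independently draw a uniform expert $C_k$, a standard normal $G_k$, and a standard Gumbel $\Gamma_k$. For real $z$, the function $u(z,\cdot)^n$ is the distribution function of $M(z)=\max_k(z_{C_k}+G_k+\Gamma_k)$. So $\Psi^0(z)=\mathbb EM(z)-\mathbb EM(0)$. Integrating out the Gumbel variables gives

$$
\Psi^0(z)=\mathbb E\log\sum_{j=1}^N\pi_je^{z_j},\qquad\pi_j=\frac{\sum_{k:C_k=j}e^{G_k}}{\sum_ke^{G_k}} .
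$$

When $\|\operatorname{Im}z\|_\infty<\pi/2$, the sum inside the logarithm has positive real part. So this identity extends to all such $z$ by analytic continuation.

Let $\sigma_i=\pi_ie^{z_i}/\sum_j\pi_je^{z_j}$. Then $\partial_i\Psi^0=\mathbb E\sigma_i$ and $\partial_j\partial_i\Psi^0=-\mathbb E\sigma_i\sigma_j$. Under our hypothesis, each nonzero $\sigma_i$ has argument in $[-\frac23,\frac23]$. Since $\frac43<\frac\pi2$, the first two claims follow.

For the third, let $x=\operatorname{Re}z$. We have $|\sum_j\pi_je^{z_j}|\ge\cos(\frac13)\sum_j\pi_je^{x_j}$, so $\operatorname{Re}\Psi^0(z)\ge\Psi^0(x)-\frac12$. Let $m\sim\mathrm{Binomial}(n,1/N)$ count the indices $k$ with $C_k=i$.

The event $m=0$ has probability at most $e^{-n/N}\le e^{-\Lambda}\le\delta$. On this event, $\log\sum_j\pi_je^{x_j}\ge x_i-2\|x\|_\infty$.

On the event $m\ge1$, the same logarithm is at least $x_i+\log\pi_i$. Apply the arithmetic–geometric mean inequality to the numerator of $\pi_i$ and Jensen's inequality to its denominator. This gives

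$$
\mathbb E[\log\pi_i\mid C_1,\dots,C_n]\ge\log m-\log n-\tfrac12\ge-\log\frac{2n}{m+1}-\tfrac12 .
$$

Finally, $\log\frac{2n}{m+1}$ is always nonnegative, and its expectation is at most $\log(2N)$ because $\mathbb E\frac1{m+1}\le\frac N{n+1}$. Combining the two events proves the claim. ∎

### B.3 Proof of Theorem 5

The first sentence of the theorem follows from the definition of $\Psi$, Section B.2 and (14). Fix $z$ and let $\beta=\|\operatorname{Im}z\|_\infty$. Set

$$
g(u)=\begin{cases}q(u)-u^n&\text{if }\beta\le1/3,\\ q(u)&\text{if }\beta>1/3.\end{cases}
$$

We claim that at every point $u=u(\lambda z,\theta)$, with $\lambda\in[0,1]$ and $\theta\in\mathbb R$,

$$
\max\{|g'(u)|,\,|g''(u)|\}\le\delta e^{19d\beta^2}. \tag{15}
$$

Suppose first that $\beta\le1/3$. By Lemma 7 these points lie in $\Omega_{2\beta}$, and on this set Lemma 6 gives $|g''|\le3n^2e^{-\Lambda/2+d\beta^2}$. Since $g(0)=g(1)=0$, the derivative $g'$ vanishes somewhere in $(0,1)$. Integrating along a segment in $\Omega_{2\beta}$ gives $|g'|\le6n^2e^{-\Lambda/2+d\beta^2}$. Now (10) gives (15).

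Suppose instead that $\beta>1/3$. The points lie in the disc $|u|\le e^{\beta^2/2}$, where Lemma 6 gives $|q''|\le n^2e^{d+d\beta^2}$. By the mean value theorem, $q'=1$ somewhere in $(0,1)$. So on this disc both $|q'|$ and $|q''|$ are at most $3n^2e^{d+2d\beta^2}$. By (10) and $\Lambda\le d$, we have $3n^2\le\delta e^{d/2}$. Since $d<9d\beta^2$, (15) follows again.

Combining (12), (13) and (15) gives $\|\nabla\Psi_g(\lambda z)\|_1\le\mathcal E(z)$ for all $\lambda\in[0,1]$, and the same bound on the mixed second derivatives. Integrating from $\Psi_g(0)=0$, we obtain

$$
|\partial_i\Psi_g(z)|\le\mathcal E(z),\qquad|\partial_j\partial_i\Psi_g(z)|\le\mathcal E(z),\qquad|\Psi_g(z)|\le\|z\|_\infty\,\mathcal E(z). \tag{16}
$$

If $\beta\le1/3$, then $\Psi=\Psi^0+\Psi_g$. Parts (a), (b) and (c) follow from (16), Lemma 8 and $\delta\le\mathcal E(z)$.

If $\beta>1/3$, then $\Psi=\Psi_g$, and (16) gives (a) and (b) directly. In this case $\mathcal E(z)\ge\delta e^{2d}\ge1$ by (10). Hence

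$$
\operatorname{Re}\Psi(z)\ge-\|z\|_\infty\mathcal E(z)\ge\operatorname{Re}z_i-2\|z\|_\infty\mathcal E(z),
$$

which gives (c). ∎
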